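# RESTARTED FORWARD-BACKWARD ALGORITHMS FOR VARIATIONAL INEQUALITY PROBLEMS INVOLVING QUASI-ACCRETIVE OPERATORS IN BANACH SPACES WITH UNIFORM NORMAL STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities for continuous operators $A$ that are quasi-monotone with respect to the duality mapping of a Banach space. We assume that the feasible set has uniform normal structure, and that it is bounded or a weak coercivity condition holds. We also assume that forward steps can be returned to the set by an orthogonal retraction, which is automatic in Hilbert space and whenever $I-A$ is a self-map. We prove that a solution exists and that a restarted forward-backward algorithm converges to one in norm. No Minty solution, weak continuity, Lipschitz continuity or smoothness of the norm is needed. In uniformly convex spaces each restart is a midpoint, and for Lipschitz operators a variant of the method has a dimension-free polynomial bound on its number of oscillations.

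*2020 Mathematics Subject Classification.* 47H06, 47H10, 47J20, 47J25.

*Key words and phrases.* Quasi-monotone operator, accretive operator, variational inequality, normal structure, strong convergence.

## 1. INTRODUCTION

Let $X$ be a real Banach space with normalized duality mapping $J$, let $C\subseteq X$ be nonempty, closed and convex, and let $A:C\to X$. We consider the *Variational Inequality Problem* (VIP):

$$\text{find } x^*\in C \text{ such that } \langle Ax^*,j\rangle\ge0\quad \forall y\in C,\ \forall j\in J(y-x^*). \tag{1.1}$$

Its solution set is denoted by $S$. In Hilbert space this is the usual variational inequality, and in smooth spaces it is the problem of Aoyama, Iiduka and Takahashi [2]. If $T=I-A$ maps $C$ into itself, then $S$ is the fixed point set of $T$. The set of *Minty solutions* is

$$S_M=\{x\in C:\ \forall y\in C\ \exists j\in J(y-x) \text{ with } \langle Ay,j\rangle\ge0\}. \tag{1.2}$$

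For quasi-monotone operators [14] in Hilbert space, projection methods were developed by Ye and He [27] (in finite dimensions), Liu and Yang [19], and Izuchukwu *et al.* [13]. Ofoedu, Otika, Araka and Ibeh [21] derived from a dynamical system the following inertial version of the method of Malitsky and Tam [20]:

$$x_{n+1}=P_C\big(x_n+\theta_n(x_n-x_{n-1})-\gamma_nAx_n-\gamma_{n-1}(Ax_n-Ax_{n-1})\big). \tag{1.3}$$

Their weak convergence theorem assumes that $A$ is Lipschitz, that $\|A(\cdot)\|$ is weakly lower semicontinuous, and that $A$ has no zero in $C$. Its proof also uses a point of $S_M$. Later papers change the scheme or relax the side conditions [18, 26, 28], but still argue by estimating the distance to a Minty solution in Hilbert space.

In Banach spaces the classical theory concerns nonexpansive mappings and accretive operators. Existence theorems are due to Browder [5], Kirk [15] and Deimling [10], among others. Strong convergence is usually obtained from anchored schemes such as Halpern's iteration

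$$x_{n+1}=\alpha_nx_1+(1-\alpha_n)Tx_n, \tag{1.4}$$

under a differentiability assumption on the norm. See Reich [23], Shioji and Takahashi [24], and Chidume and Zegeye [7].

Neither approach applies to *quasi-accretive* operators, that is, operators which are quasi-monotone with respect to $J$. The accretive theory relies on the regularization $A+\varepsilon I$, which does not preserve quasi-monotonicity. The existence theory for quasi-monotone problems [3] relies on the convexity of the sets $\{x:\langle Ay,y-x\rangle\ge0\}$, and their analogues involving $J$ need not be convex. This raises three questions.

**Question 1.** Does the existence theory for accretive operators extend to quasi-accretive operators?

**Question 2.** Can forward-backward steps be arranged to converge in norm without a Minty solution, weak continuity, a restriction on the zeros of $A$, or smoothness of the space?

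**Question 3.** Can such convergence be quantified independently of the dimension?

We answer all three affirmatively under assumptions (a)–(c) of Section 3, which are continuity and quasi-accretivity, an orthogonal retraction, and boundedness or weak coercivity. Theorem 4.4 gives existence and strong convergence when $C$ has uniform normal structure. This covers uniformly convex spaces and uniformly smooth spaces. Theorem 4.7 bounds the oscillations of the iterates when $X$ is uniformly convex and $A$ is Lipschitz. Theorem 4.10 gives existence on weakly compact sets with normal structure when $A$ is locally Lipschitz.

Even for nonexpansive mappings, we know of no earlier explicit iteration that converges in norm in every uniformly convex space. Corollary 4.8 provides one, with one evaluation per step. The closest quantitative results known to us are the oscillation bounds of Avigad and Rute [4] for linear ergodic averages, and the metastability bounds of Kohlenbach and Sipoş [16] in spaces that are both uniformly convex and uniformly smooth.

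The main tool is a maximum principle (Lemma 4.2). If a set is generated from one point by forward-backward steps and convex combinations, then its diameter equals its radius about that point, up to discretization error. For nonexpansive mappings, the corresponding property of invariant convex sets underlies Kirk's theorem [15] and the argument of Gillespie and Williams [11]. Our two-index induction is in the spirit of Crandall and Liggett [8]. The rule for discarding restart points is borrowed from the finite injury method of computability theory [25].

## 2. PRELIMINARIES

Recall that $J(x)=\{j\in X^*:\langle x,j\rangle=\|x\|^2=\|j\|^2\}$, so that $J(-x)=-J(x)$. An operator $A:C\to X$ is

(a) *accretive* if for all $x,y\in C$ there is $j\in J(x-y)$ with $\langle Ax-Ay,j\rangle\ge0$;

(b) *quasi-accretive* if for all $x,y\in C$ there is $j\in J(x-y)$ such that
$$\langle Ay,j\rangle>0\ \Longrightarrow\ \langle Ax,j\rangle\ge0 .$$

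Every accretive operator is quasi-accretive, and in Hilbert space (b) is exactly quasi-monotonicity. The word "quasi-accretive" has other meanings in the literature, which we do not use. A mapping $T$ is *pseudocontractive* if $I-T$ is accretive.

Write $x\succ y$ if $\langle Ax,j\rangle\ge0$ for some $j\in J(x-y)$. Then (b) says precisely that

$$x\succ y\quad\text{or}\quad y\succ x\qquad\text{for all }x,y\in C. \tag{2.1}$$

For a bounded set $E$, put $r(z,E)=\sup_{x\in E}\|x-z\|$. The set $C$ has *normal structure* if every bounded convex $K\subseteq C$ with more than one point contains a point $c$ with $r(c,K)<\operatorname{diam}K$. It has *uniform normal structure* if there is $\nu_0<1$ such that $c$ can always be chosen with

$$r(c,K)\le\nu_0\operatorname{diam}K. \tag{2.2}$$

Convex subsets of uniformly convex spaces and of uniformly smooth spaces have uniform normal structure [12, 22].

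For $y\in C$ define the convex cone

$$N(y)=\{v\in X:\ \langle v,j\rangle\le0\ \ \forall z\in C,\ \forall j\in J(z-y)\}.$$

Thus $x\in S$ if and only if $-Ax\in N(x)$. Let $D\supseteq C$ be convex. We call $Q:D\to C$ an *orthogonal retraction* if $u-Qu\in N(Qu)$ for every $u\in D$. There are three standard cases.

1. $X$ is a Hilbert space, $D=X$ and $Q=P_C$.
2. $X$ is smooth, $D=X$ and $Q$ is a sunny nonexpansive retraction [6]. An example is truncation onto an order interval in $L_p$, $1<p<\infty$.
3. $X$ and $C$ are arbitrary, $D=C$ and $Q$ is the identity.

**Lemma 2.1.** *An orthogonal retraction fixes $C$ and is nonexpansive. If $(I-A)(C)\subseteq D$ and $\lambda\in(0,1]$, then a point $x\in C$ lies in $S$ if and only if $x=Q(x-\lambda Ax)$.*

*Proof.* For $u\in C$ and $j\in J(u-Qu)$ we have $\|u-Qu\|^2=\langle u-Qu,j\rangle\le0$. For $u,w\in D$ and $j\in J(Qu-Qw)$ we have $\langle u-Qu,j\rangle\ge0\ge\langle w-Qw,j\rangle$. Hence $\|Qu-Qw\|^2\le\langle u-w,j\rangle$, and $Q$ is nonexpansive.

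The point $x-\lambda Ax$ lies in $D$ by convexity. Let $y=Q(x-\lambda Ax)$. If $y=x$, then $-\lambda Ax\in N(x)$, so $x\in S$. Conversely, if $x\in S$ and $j\in J(x-y)$, then $\|x-y\|^2\le\lambda\langle Ax,j\rangle\le0$. □

The modulus of convexity of $X$ is

$$\delta(t)=\inf\Big\{1-\tfrac12\|x+y\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge t\Big\}.$$

**Lemma 2.2.** *If $X$ is uniformly convex, there is $\theta>1$ with*

$$\theta^3\big(1-\delta(\theta^{-2})\big)\le1. \tag{2.3}$$

*For such $\theta$, if $y,z\in E$ and $\operatorname{diam}E\le\theta^2\|y-z\|$, then $r\big(\frac{y+z}2,E\big)\le\|y-z\|/\theta$.*

*Proof.* Any $\theta\in(1,\sqrt2]$ with $\theta^3(1-\delta(1/2))\le1$ satisfies (2.3). Put $d=\|y-z\|$. For $x\in E$, the vectors $x-y$ and $x-z$ have norm at most $\theta^2d$ and are at distance $d$. Their midpoint therefore has norm at most $\theta^2d\,(1-\delta(\theta^{-2}))\le d/\theta$. □

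In Hilbert space (2.3) reads $\theta^6-\theta^2/4\le1$, and $\theta=1.04$ is admissible.

## 3. METHOD AND DERIVED ALGORITHMS

We work under the following assumptions.

- **(a)** $A:C\to X$ is continuous and quasi-accretive.
- **(b)** There is an orthogonal retraction $Q:D\to C$ with $(I-A)(C)\subseteq D$.
- **(c)** There are $\bar u\in C$ and $R\ge0$ such that $y\succ\bar u$ for all $y\in C$ with $\|y-\bar u\|>R$.

Assumption (c) holds if $C$ is bounded. It also holds, with $R=0$, if $S_M\neq\emptyset$. The algorithms do not use $\bar u$ or $R$.

The underlying dynamical system is

$$\dot x(t)+Ax(t)+N(x(t))\ni0. \tag{3.1}$$

Treating $A$ explicitly and $N$ implicitly gives the step $u\mapsto Q(u-\lambda Au)$. The next procedure takes such steps for one unit of rescaled time. We never need (3.1) to have an exact trajectory.

**Sweep from $x\in C$ with tolerance $\varepsilon>0$.**

1. Put $u_0=x$ and $k=0$.
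2. For $\gamma=1,\frac12,\frac14,\dots$ compute
$$\lambda=\frac{\gamma}{\max\{1,\|Au_k\|\}},\qquad u=Q(u_k-\lambda Au_k), \tag{3.2}$$
until $\|Au-Au_k\|\le\varepsilon$. Denote the accepted values by $\gamma_k$, $\lambda_k$ and $u_{k+1}$.
3. If $\gamma_0+\dots+\gamma_k\ge1$, return $(u_0,\dots,u_{k+1})$. Otherwise increase $k$ by one and go to 2.

Trajectories of (3.1) need not converge, as a rotation field in the plane shows. We therefore restart after each sweep. Both algorithms keep a stack of *anchors* $z_0,\dots,z_m$, whose last entry is the current iterate.

**Algorithm 1** (for uniformly convex $X$).

1. Choose $\theta$ as in (2.3), a summable sequence $\varepsilon_n>0$, and $x_1\in C$. Put $z_0=x_1$, $d_0=0$, $m=0$ and $n=1$.
2. Let $P_n$ be the sweep from $x_n$ with tolerance $\varepsilon_n$. If all its points equal $x_n$, stop.
3. *Select* the least $i\le m$ with $r(z_i,P_n)>\theta d_i$, and take $y\in P_n$ farthest from $z_i$. Delete the anchors after $z_i$ and put
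$$d_i=\|y-z_i\|,\qquad x_{n+1}=z_{i+1}=\tfrac12(z_i+y),\qquad d_{i+1}=0,\qquad m=i+1. \tag{3.3}$$
4. Increase $n$ by one and go to 2.

An index can always be selected, because $z_m=x_n$ and $d_m=0$.

The *history* of a run is the list of its points in order of creation: $x_1$, the remaining points of $P_1$, then $x_2$, and so on. For an anchor $z_i$, let $E_i$ be the part of the history that begins with $z_i$. Algorithm 1 does not store these lists, but the next algorithm does.

**Algorithm 2** (for $C$ with uniform normal structure).

1. Choose $\nu_0<\nu<\kappa<1$, with $\nu_0$ as in (2.2), a summable sequence $\varepsilon_n>0$, and $x_1\in C$. Put $z_0=x_1$, $m=0$ and $n=1$.
2. Perform step 2 of Algorithm 1 and add the new points to the history.
3. *Select* the least $i<m$ with $r(z_{i+1},E_i)>\kappa\operatorname{diam}E_i$. If there is none, select $i=m$.
4. Write $E_i=(\xi_0,\dots,\xi_h)$. Among the convex weights $(\mu_k)$ satisfying
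$$r\Big(\sum_k\mu_k\xi_k,\,E_i\Big)\le\nu\operatorname{diam}E_i, \tag{3.4}$$
choose weights that minimize $\sum_kk\mu_k$.
5. Delete the anchors after $z_i$, and put $x_{n+1}=z_{i+1}=\sum_k\mu_k\xi_k$ and $m=i+1$. Increase $n$ by one and go to 2.

By (2.2), the weights satisfying (3.4) form a nonempty compact set, so step 4 is well defined. By Lemma 2.1, either algorithm stops exactly when $x_n\in S$. In that case we regard the sequence as constant from then on.

## 4. MAIN RESULTS

### 4.1. A maximum principle

For $y\in C$ put $G(y)=\{\lambda Ay+v:\lambda\ge0,\ v\in N(y)\}$. We call $y$ an *$e$-step from* $x\in C$ if

$$\|x-y-g\|\le e\quad\text{for some } g\in G(y).$$

The number $e$ is the *defect* of the step. For instance, $y=Q(x-\lambda Ax)$ is a step from $x$ with defect $\lambda\|Ax-Ay\|$, as one sees by taking $v=x-\lambda Ax-y$.

**Lemma 4.1.** (i) *If $y\succ z$ and $g\in G(y)$, then $\|y-z\|\le\|y+g-z\|$.*

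(ii) *Let $A$ be quasi-accretive, let $y$ be an $e$-step from $x$, and let $y'$ be an $e'$-step from $x'$. Then*

$$\|y-y'\|\le\max\{\|x-y'\|+e,\ \|x'-y\|+e'\}. \tag{4.1}$$

*Proof.* (i) Take $j\in J(y-z)$ with $\langle Ay,j\rangle\ge0$. Since $-j\in J(z-y)$, we have $\langle v,j\rangle\ge0$ for every $v\in N(y)$. Thus $\langle g,j\rangle\ge0$, and

$$\|y-z\|^2\le\langle y+g-z,j\rangle\le\|y+g-z\|\,\|y-z\|.$$

(ii) By (2.1) and symmetry we may assume that $y\succ y'$. Then (i) gives $\|y-y'\|\le\|x-y'\|+e$. □

With zero defects, (4.1) resembles the nonspreading inequality of Kohsaka and Takahashi [17], with a maximum in place of an average.

A finite or infinite list $E=(\xi_0,\xi_1,\dots)$ in $C$ is *admissible* if every $\xi_k$ with $k\ge1$ is either a convex combination of earlier entries or an $e_k$-step from an earlier entry. In the first case we put $e_k=0$. The *total defect* of the list is $\tau(E)=\sum_ke_k$.

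**Lemma 4.2.** *Let $A$ be quasi-accretive and let $E$ be admissible. Then*

$$\operatorname{diam}E\le r(\xi_0,E)+2\tau(E). \tag{4.2}$$

*If (c) holds, then also*

$$r(\bar u,E)\le\max\{R,\|\xi_0-\bar u\|\}+\tau(E). \tag{4.3}$$

*Proof.* It suffices to treat finite lists. Put $s_0=0$ and $s_k=e_1+\dots+e_k$. We prove by induction on $k+l$ that

$$\|\xi_k-\xi_l\|\le r(\xi_0,E)+s_k+s_l .$$

This is clear if $k=0$ or $l=0$. If $\xi_k$ is a convex combination of earlier entries, then $\|\xi_k-\xi_l\|\le\max_{h<k}\|\xi_h-\xi_l\|$, and the induction hypothesis applies. The same holds with $k$ and $l$ exchanged.

In the remaining case, $\xi_k$ and $\xi_l$ are steps from $\xi_h$ and $\xi_{h'}$, where $h<k$ and $h'<l$. By (4.1),

$$\|\xi_k-\xi_l\|\le\max\{\|\xi_h-\xi_l\|+e_k,\ \|\xi_k-\xi_{h'}\|+e_l\}.$$

Since $s_h+e_k\le s_k$ and $s_{h'}+e_l\le s_l$, the induction is complete.

For (4.3), we show by induction that $\|\xi_k-\bar u\|\le\max\{R,\|\xi_0-\bar u\|\}+s_k$. The only nontrivial case is a step from $\xi_h$ with $\|\xi_k-\bar u\|>R$. Then $\xi_k\succ\bar u$, and Lemma 4.1(i) gives $\|\xi_k-\bar u\|\le\|\xi_h-\bar u\|+e_k$. □

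**Lemma 4.3.** *Assume (a) and (b).*

(i) *A sweep with tolerance $\varepsilon$ ends after finitely many evaluations. It is an admissible list of total defect at most $2\varepsilon$.*

(ii) *If $P_n$ are sweeps and $r(x^*,P_n)\to0$, then $x^*\in S$.*

*Proof.* (i) In (3.2) we have $\|u-u_k\|\le\gamma$, so each search for $\gamma_k$ ends by continuity.

Suppose that the sweep never ends. Then $\sum_k\gamma_k\le1$, so $u_k$ converges to some $\hat u\in C$. Choose $\eta\in(0,1)$ such that $\|Aw-Aw'\|\le\varepsilon$ for all $w,w'\in C$ within $2\eta$ of $\hat u$. For large $k$, every $\gamma\le\eta$ passes the test. Hence $\gamma_k\ge\eta/2$, a contradiction.

The total defect is at most $\varepsilon\sum_k\lambda_k\le\varepsilon\sum_k\gamma_k\le2\varepsilon$.

(ii) Put $v=Q(x^*-Ax^*)$. Consider a step $u'=Q(u-\lambda Au)$ of $P_n$, and take $j\in J(u'-v)$. The defining property of $Q$ gives

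$$\langle u-\lambda Au-u',j\rangle\ge0,\qquad\langle x^*-Ax^*-v,j\rangle\le0 .$$

Subtracting $\lambda$ times the second inequality from the first yields

$$(1+\lambda)\|u'-v\|\le\|u-v\|+\lambda\big(\|u'-x^*\|+\|Au-Ax^*\|\big).$$

Let $\eta_n$ be the largest of the numbers $\|w-x^*\|$ and $\|Aw-Ax^*\|$ over $w\in P_n$. Then $\eta_n\to0$, and

$$\lambda\big(\|x^*-v\|-3\eta_n\big)\le\|u-v\|-\|u'-v\| .$$

Sum this over the sweep. The right sides add up to at most $2\eta_n$, while the step sizes $\lambda$ add up to at least $(1+\|Ax^*\|+\eta_n)^{-1}$. Letting $n\to\infty$ gives $x^*=v$. By Lemma 2.1, $x^*\in S$. □

### 4.2. Existence and strong convergence

**Theorem 4.4.** *Assume (a)–(c), and let $C$ have uniform normal structure. Then $S\ne\emptyset$, and from every starting point Algorithm 2 converges in norm to a point of $S$. If $X$ is uniformly convex, the same is true of Algorithm 1.*

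*Proof.* We treat both algorithms together and may assume that they never stop.

*Step 1: the lists $E_i$.* Selecting an index smaller than $i$ deletes $z_i$. So, while $z_i$ survives, each new iterate is a convex combination of points of some $E_{i'}$ with $i'\ge i$, and $E_{i'}\subseteq E_i$. Hence $E_i$ is an admissible list with first entry $z_i$. If $z_i$ was created as the iterate $x_{n}$, then

$$\tau(E_i)\le2\sum_{k\ge n}\varepsilon_k. \tag{4.4}$$

The anchor $z_0$ is never deleted, so the whole history is bounded by (4.3).

In Algorithm 1, every anchor also satisfies

$$r(z_i,E_i)\le\theta d_i \tag{4.5}$$

at the end of every iteration. This follows by induction on the iteration. For anchors before the selected one, the new sweep lies within $\theta d_i$ of $z_i$. For the selected anchor, the new $d_i$ equals $r(z_i,P_n)$ and exceeds $\theta$ times the old one. Adding a midpoint does not increase these radii, and (4.5) is trivial for the new anchor.

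*Step 2: the stack stabilizes.* Call an anchor *permanent* if it is never deleted. We show by induction that there is a permanent anchor $z_i$ for every $i$.

Let $z_i$ be permanent. From its creation on, all selected indices are at least $i$, and the first of them equals $i$. It suffices to show that $i$ is selected only finitely often, because the last anchor $z_{i+1}$ created is then permanent.

In Algorithm 1, the first selection makes $d_i$ positive, and each later one multiplies it by more than $\theta$. Since the history is bounded, there are only finitely many selections.

In Algorithm 2, suppose that $i$ is selected infinitely often, producing the points $c_1,c_2,\dots$. Let $E=(\xi_0,\xi_1,\dots)$ be the entire history from $z_i$ on, and let $d=\operatorname{diam}E>0$. The diameters of the current lists $E_i$ increase to $d$.

By (2.2), some finite convex combination $c^*$ of the $\xi_k$ has $r(c^*,E)\le\nu_0d$. Since $\nu>\nu_0$, its weights satisfy (3.4) at all late selections. So there is $M$ such that the weights chosen for all late $c_l$ satisfy $\sum_kk\mu_k\le M$. For each $h\ge1$, these points lie within $Md/h$ of the compact set $\operatorname{conv}\{\xi_0,\dots,\xi_h\}$. Thus $\{c_l\}$ is totally bounded.

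On the other hand, when $c_l$ is replaced and $l$ is large, the current list $E_i$ contains a point $\xi$ with

$$\|\xi-c_l\|>\kappa\operatorname{diam}E_i\ge\tfrac12(\kappa+\nu)d .$$

By (3.4), $\|\xi-c_{l'}\|\le\nu d$ for all $l'>l$. Hence $\|c_l-c_{l'}\|\ge\frac12(\kappa-\nu)d$, which contradicts total boundedness.

*Step 3: the diameters tend to zero.* From now on $z_i$ is the permanent anchor and $E_i$ is the entire history from $z_i$ on. Put $\Delta_i=\operatorname{diam}E_i$ and $\tau_i=\tau(E_i)$. Both sequences are nonincreasing, and $\tau_i\to0$ by (4.4). We claim that

$$\Delta_{i+1}\le\kappa\Delta_i+2\tau_i, \tag{4.6}$$

where $\kappa=1/\theta$ in the case of Algorithm 1.

In Algorithm 2, the permanence of $z_{i+1}$ gives $r(z_{i+1},E_i)\le\kappa\Delta_i$. Then (4.6) follows from (4.2) applied to $E_{i+1}$.

In Algorithm 1, $z_{i+1}$ is the midpoint of two points of $E_i$ whose distance is the final value of $d_i$.

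**Case 1:** $\Delta_i\le\theta^2d_i$. Lemma 2.2 gives $r(z_{i+1},E_i)\le d_i/\theta\le\Delta_i/\theta$, and (4.6) again follows from (4.2).

**Case 2:** $\Delta_i>\theta^2d_i$. By (4.2) and (4.5),
$$\Delta_{i+1}\le\Delta_i\le\theta d_i+2\tau_i\le\Delta_i/\theta+2\tau_i .$$

This proves (4.6), and hence $\Delta_i\to0$.

Each $E_i$ is a tail of the history, so the history is a Cauchy sequence. Let $x^*\in C$ be its limit. Then $x_n\to x^*$ and $r(x^*,P_n)\to0$. By Lemma 4.3(ii), $x^*\in S$. □

**Corollary 4.5.** *Let $C$ be a nonempty closed convex subset of a Hilbert space, and let $A$ be continuous and quasi-monotone on $C$. If $C$ is bounded or $S_M\ne\emptyset$, then Algorithm 1 with $Q=P_C$ and $\theta=1.04$ converges in norm to a solution of VIP (1.1).*

**Corollary 4.6.** *Let $C$ be a nonempty bounded closed convex subset of a uniformly convex or uniformly smooth Banach space. Let $T:C\to C$ be continuous, with $I-T$ quasi-accretive. Then $T$ has a fixed point, and Algorithm 2 with $A=I-T$ and $Q=I$ converges in norm to one. In particular, this holds for continuous pseudocontractive mappings.*

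### 4.3. Quantitative results

In this subsection $X$ is uniformly convex, $\theta$ satisfies (2.3), and $A$ is $L$-Lipschitz with $L\ge1$. Define the residual

$$\rho(x)=\Big\|x-Q\Big(x-\frac1{4L}Ax\Big)\Big\|,$$

which vanishes exactly on $S$.

The sweep from $x_n$ can now be replaced by a short loop. Put $w_0=x_n$ and

$$w_{k+1}=Q\Big(\frac34x_n+\frac14\Big(w_k-\frac1LAw_k\Big)\Big),\qquad y_n=w_{k_n},\qquad k_n=\Big\lceil\log_2\frac{8\theta n(n+1)}{\theta-1}\Big\rceil. \tag{4.7}$$

The map $w_k\mapsto w_{k+1}$ is a $\frac12$-contraction of $C$. Let $w^*$ be its fixed point. Since $\rho(x_n)=\|w_1-w_0\|$ and $k_n\ge1$,

$$\rho(x_n)\le\tfrac32\|x_n-w^*\|\le3\|x_n-y_n\|. \tag{4.8}$$

Write $k=k_n$, and let $v\in N(y_n)$ be the argument of $Q$ in the last step minus $y_n$. For $g_n=\frac1{3L}Ay_n+\frac43v\in G(y_n)$ we obtain

$$x_n-y_n-g_n=\tfrac13\big[(I-L^{-1}A)w_k-(I-L^{-1}A)w_{k-1}\big].$$

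So $y_n$ is a step from $x_n$ with defect

$$e_n:=\|x_n-y_n-g_n\|\le\tfrac23\,2^{1-k_n}\rho(x_n)\le\frac{1-1/\theta}{2n(n+1)}\,\|x_n-y_n\|. \tag{4.9}$$

Consequently, a finite admissible list whose steps are of this kind, with distinct $n$, satisfies

$$2\tau(E)\le(1-1/\theta)\operatorname{diam}E. \tag{4.10}$$

By (4.3) and (4.10), such a list starting at $x_1$ has diameter at most

$$\Delta:=2\theta\max\{R,\|x_1-\bar u\|\}.$$

**Theorem 4.7.** *Assume (a)–(c), with $X$ uniformly convex and $A$ Lipschitz as above. Run Algorithm 1 with $P_n=(x_n,y_n)$ given by (4.7), and put $a=\log2/\log\theta$. Then:*

(i) *for every $\varepsilon>0$, at most $2(3\theta^2\Delta/\varepsilon)^a$ indices $n$ have $\rho(x_n)\ge\varepsilon$;*

(ii) *for every $\varepsilon>0$ and all $n_1<n_2<\cdots$, at most $2(\theta^2\Delta/\varepsilon)^a$ indices $k$ have $\|x_{n_{k+1}}-x_{n_k}\|\ge\varepsilon$;*

(iii) *$x_n$ converges in norm to a point of $S$.*

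*Proof.* Inequality (4.5) holds as before. Together with (4.2) and (4.10), it gives

$$\operatorname{diam}E_i\le\theta^2d_i \tag{4.11}$$

for every anchor at the end of every iteration. By Lemma 2.2,

$$d_{i+1}\le r(z_{i+1},E_i)\le d_i/\theta\qquad(i<m). \tag{4.12}$$

For $0<d\le\Delta$ put $\ell(d)=\lfloor\log_\theta(\Delta/d)\rfloor$. By (4.12), $0\le\ell(d_0)<\dots<\ell(d_{m-1})$. At the end of iteration $n$, define

$$b_n=d_{m-1},\qquad t_n=\sum_{i<m}2^{-\ell(d_i)}\in(0,2).$$

Thus $b_n$ is the value assigned to the selected anchor in (3.3).

We claim that $t_n$ is strictly increasing. If iteration $n$ selects the last anchor, it adds a term to the sum and removes none. Otherwise it selects an index $i$ whose old value satisfies $0<\theta d_i<b_n$, so that $\ell(b_n)\le\ell(d_i)-1$. The removed terms then add up to less than $2^{1-\ell(d_i)}$, which is at most the new term $2^{-\ell(b_n)}$. This proves the claim.

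If $b_n\ge\varepsilon$, then $t_n$ is an integer multiple of $2^{-\ell(\varepsilon)}$. Therefore

$$\#\{n:b_n\ge\varepsilon\}\le2(\Delta/\varepsilon)^a. \tag{4.13}$$

Both $x_n$ and $y_n$ belong to the list of the anchor selected at iteration $n$. By (4.8) and (4.11), $\rho(x_n)\le3\theta^2b_n$. This gives (i).

Now let $n<n'$, and let $i$ be the least index selected in iterations $n,\dots,n'-1$. The anchor $z_i$ survives these iterations, so $x_n$ and $x_{n'}$ lie in $E_i$. By (4.11),

$$\|x_n-x_{n'}\|\le\theta^2b_h,$$

where $h$ is the last of these iterations to select $i$. Disjoint intervals $[n_k,n_{k+1})$ give distinct $h$, so (ii) follows from (4.13). If the algorithm stops, the later indices contribute to neither count.

By (ii) the sequence is Cauchy. By (i) and continuity, its limit has residual zero. □

**Corollary 4.8.** *Let $X$ be uniformly convex and let $T:C\to C$ be nonexpansive with a fixed point $\bar u$. Algorithm 1 with $P_n=(x_n,Tx_n)$ converges in norm to a fixed point. Statements* (i) *and* (ii) *of Theorem 4.7 hold with $\rho(x)=\|x-Tx\|$ and $\Delta=2\|x_1-\bar u\|$.*

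*Proof.* The history stays in the ball about $\bar u$ of radius $\|x_1-\bar u\|$. For lists generated by $T$ and convex combinations, the induction in Lemma 4.2 gives (4.2) with $\tau=0$, if (4.1) is replaced by $\|Tx-Tx'\|\le\|x-x'\|$. Hence (4.11) holds, and the proof of Theorem 4.7 applies. □

If only a small residual is required, the restarts can be omitted.

**Proposition 4.9.** *Under the assumptions of Theorem 4.7, suppose that $\delta(t)\ge ct^q$ on $[0,2]$ for some $c>0$ and $q\ge2$. Then the iteration $x_{n+1}=y_n$ satisfies*

$$\sum_{n\ge1}\rho(x_n)^q\le(12\Delta)^q/c.$$

*Proof.* Let $k,l\ge1$. By (2.1), after exchanging $k$ and $l$ if necessary, $x_{k+1}\succ x_{l+1}$. Put

$$\sigma=\|x_{k+1}+g_k-x_{l+1}\|\le\|x_k-x_{l+1}\|+e_k\le2\Delta.$$

Suppose that $g_k\ne0$. Lemma 4.1(i), applied to $g_k$ and to $g_k/2$, gives $\|x_{k+1}-x_{l+1}\|\le\sigma(1-\delta(\|g_k\|/\sigma))$. Hence

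$$\|x_{k+1}-x_{l+1}\|\le\|x_k-x_{l+1}\|+e_k-c(2\Delta)^{1-q}\|g_k\|^q,$$

and this is also true when $g_k=0$.

Start from the pair of indices $(n+1,n+1)$ and apply this inequality until one index equals $1$. Each of the first $n$ steps is used at least once and at most twice. By (4.10),

$$c(2\Delta)^{1-q}\sum_{k\le n}\|g_k\|^q\le\Delta+2\sum_{k\le n}e_k\le2\Delta.$$

Finally, (4.8) and (4.9) give $\rho(x_k)\le6\|g_k\|$. □

In $L_p$, $1<p<\infty$, a residual below $\varepsilon$ is therefore reached after $O(\varepsilon^{-\max\{2,p\}}\log(1/\varepsilon))$ evaluations, with a constant depending only on $p$ and $\Delta$.

### 4.4. Existence under normal structure

**Theorem 4.10.** *Let $C$ be weakly compact with normal structure, and let $A$ be locally Lipschitz and quasi-accretive. If (b) holds, then $S\ne\emptyset$.*

*Proof.* Fix $x\in C$ and a closed ball $B$ about $x$ such that $A$ is Lipschitz on $B\cap C$. For small $s>0$, the map

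$$w\mapsto Q\big((1-s)x+s(w-Aw)\big)$$

is a contraction of $B\cap C$ into itself. Choose such an $s$ and call the fixed point $Wx$. Then $(1-s)(x-Wx)\in sA(Wx)+N(Wx)$, so $Wx$ is a $0$-step from $x$. If $Wx=x$, then $x\in S$.

Following Kirk [15], use Zorn's lemma to choose a minimal nonempty closed convex $K\subseteq C$ with $W(K)\subseteq K$. Fix $y\in K$ and put

$$K'=\{x\in K:\|x-Wy\|\le r(y,K)\}.$$

This set is closed and convex, and it contains $y$. For $x\in K'$, inequality (4.1) gives

$$\|Wx-Wy\|\le\max\{\|x-Wy\|,\|y-Wx\|\}\le r(y,K).$$

So $K'$ is invariant, and $K'=K$ by minimality. That is, $r(Wy,K)\le r(y,K)$ for every $y\in K$.

Every nonempty sublevel set of $r(\cdot,K)$ in $K$ is therefore closed, convex and invariant, and so equals $K$. Thus $r(\cdot,K)$ is constant on $K$, with value $\operatorname{diam}K$. By normal structure, $K$ is a single point, and this point is fixed by $W$. □

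## 5. EXAMPLES AND ILLUSTRATIONS

**Example 5.1.** If $B$ is accretive and $\varphi\ge0$, then $Ax=\varphi(x)Bx$ is quasi-accretive. Both test problems of [21] have this form. They are $Ax=x^2$ on $[-1,1]$ and $Ax=(\beta-\|x\|)x$ on a ball of radius less than $\beta$ in $\ell_2$. Both operators vanish at the origin, so neither satisfies the hypotheses of the convergence theorem in [21]. Corollary 4.5 covers both.

**Example 5.2** (no Minty solution). This example adapts to $\ell_p$ a three-point pattern known in the Euclidean case (compare [9]). Let $1<p<\infty$, and let $C$ be the ball of radius $2$ about the origin in $\ell_p$. For $x\neq0$, $J(x)$ is a positive multiple of $(\psi(x_k))_k$, where $\psi(t)=|t|^{p-1}\operatorname{sgn}t$.

Let $f_1,f_2,f_3$ be the first three unit vectors, with indices read modulo $3$, and put

$$v_i=-f_i-2f_{i+1}+3f_{i+2}.$$

Then $\langle v_i,J(f_i-f_{i+1})\rangle>0$. Choose $\eta\in(0,\frac12)$ so that $\langle v_i,J(x-y)\rangle>0$ whenever $\|x-f_i\|<\eta$ and $\|y-f_{i+1}\|<\eta$. Define

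$$Ax=\frac16\sum_{i=1}^3\max\{0,\eta-\|x-f_i\|\}\,v_i .$$

This operator is Lipschitz, and $I-A$ maps $C$ into itself. Condition (2.1) is clear if $Ax=0$, if $Ay=0$, or if both are positive multiples of the same $v_i$. In the remaining case it follows from the choice of $\eta$. Thus (a)–(c) hold.

A point $u\in S_M$, tested against $y=f_i$, would satisfy

$$\psi(u_i-1)+2\psi(u_{i+1})-3\psi(u_{i+2})\ge0\qquad(i=1,2,3).$$

Adding these inequalities gives $\sum_{i=1}^3[\psi(u_i-1)-\psi(u_i)]\ge0$. This is impossible, since $\psi$ is strictly increasing. Hence $S_M=\emptyset$.

**Example 5.3** (role of the hypotheses). Some geometric assumption is necessary. Alspach [1] constructed a nonexpansive self-map $T$ of a weakly compact convex subset of $L_1$ with no fixed point, and $A=I-T$ satisfies (a)–(c).

Also, (c) cannot be replaced by $S\ne\emptyset$ in Theorem 4.4. For $Ax=\min\{x^2,1\}$ on $\mathbb R$ we have $S=\{0\}$, but every point generated from $x_1=-1$ lies in $(-\infty,-1]$.

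**Remark 5.4.** Our convergence theorems concern the restarted algorithms and make no assertion about (1.3) or (1.4). They do not identify the limit within $S$. The exponent in Theorem 4.7 has not been optimized, and is about $17.7$ in Hilbert space when $\theta=1.04$. Algorithm 2 stores its history and solves a finite-dimensional convex program at each restart, so its interest is mainly theoretical. We do not know whether Theorem 4.10 remains true for merely continuous operators.

## REFERENCES

[1] D. E. Alspach, *A fixed point free nonexpansive map*, Proc. Amer. Math. Soc. **82** (1981), 423–424.

[2] K. Aoyama, H. Iiduka and W. Takahashi, *Weak convergence of an iterative sequence for accretive operators in Banach spaces*, Fixed Point Theory Appl. (2006), Art. ID 35390.

[3] D. Aussel and N. Hadjisavvas, *On quasimonotone variational inequalities*, J. Optim. Theory Appl. **121** (2004), 445–450.

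[4] J. Avigad and J. Rute, *Oscillation and the mean ergodic theorem for uniformly convex Banach spaces*, Ergodic Theory Dynam. Systems **35** (2015), 1009–1027.

[5] F. E. Browder, *Nonlinear mappings of nonexpansive and accretive type in Banach spaces*, Bull. Amer. Math. Soc. **73** (1967), 875–882.

[6] R. E. Bruck, *Nonexpansive projections on subsets of Banach spaces*, Pacific J. Math. **47** (1973), 341–355.

[7] C. E. Chidume and H. Zegeye, *Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps*, Proc. Amer. Math. Soc. **132** (2004), 831–840.

[8] M. G. Crandall and T. M. Liggett, *Generation of semi-groups of nonlinear transformations on general Banach spaces*, Amer. J. Math. **93** (1971), 265–298.

[9] A. Daniilidis and N. Hadjisavvas, *On the subdifferentials of quasiconvex and pseudoconvex functions and cyclic monotonicity*, J. Math. Anal. Appl. **237** (1999), 30–42.

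[10] K. Deimling, *Zeros of accretive operators*, Manuscripta Math. **13** (1974), 365–374.

[11] A. A. Gillespie and B. B. Williams, *Fixed point theorem for non-expansive mappings on Banach spaces with uniformly normal structure*, Applicable Anal. **9** (1979), 121–124.

[12] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.

[13] C. Izuchukwu, Y. Shehu and J.-C. Yao, *New inertial forward-backward type for variational inequalities with quasi-monotonicity*, J. Global Optim. (2022), doi:10.1007/s10898-022-01152-0.

[14] S. Karamardian and S. Schaible, *Seven kinds of monotone maps*, J. Optim. Theory Appl. **66** (1990), 37–46.

[15] W. A. Kirk, *A fixed point theorem for mappings which do not increase distances*, Amer. Math. Monthly **72** (1965), 1004–1006.

[16] U. Kohlenbach and A. Sipoş, *The finitary content of sunny nonexpansive retractions*, Commun. Contemp. Math. **23** (2021), 1950093.

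[17] F. Kohsaka and W. Takahashi, *Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces*, Arch. Math. **91** (2008), 166–177.

[18] G. Kumar, S. Soe and V. Vetrivel, *Weak convergence of projection algorithm with momentum terms and new step size rule for quasimonotone variational inequalities*, arXiv:2505.06170.

[19] H. Liu and J. Yang, *Weak convergence of iterative methods for solving quasimonotone variational inequalities*, Comput. Optim. Appl. **77** (2020), 491–508.

[20] Y. Malitsky and M. K. Tam, *A forward-backward splitting method for monotone inclusions without cocoercivity*, SIAM J. Optim. **30** (2020), 1451–1472.

[21] E. U. Ofoedu, T. D. Otika, N. N. Araka and K. O. Ibeh, *Forward-backward algorithm for solutions of variational inequality problem involving quasi-monotone operators*, revised November 2022.

[22] S. Prus, *Some estimates for the normal structure coefficient in Banach spaces*, Rend. Circ. Mat. Palermo **40** (1991), 128–135.

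[23] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl. **75** (1980), 287–292.

[24] N. Shioji and W. Takahashi, *Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces*, Proc. Amer. Math. Soc. **125** (1997), 3641–3645.

[25] R. I. Soare, *Recursively Enumerable Sets and Degrees*, Springer, Berlin, 1987.

[26] M. Wang, H. Liu and J. Yang, *A reconsideration of quasimonotone variational inequality problems*, arXiv:2506.09389.

[27] M. Ye and Y. He, *A double projection method for solving variational inequalities without monotonicity*, Comput. Optim. Appl. **60** (2015), 141–150.

[28] Y. Zhang and H. Liu, *Asymptotic properties of a forward-backward-forward differential equation and its discrete version for solving quasimonotone variational inequalities*, arXiv:2508.18866.
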